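\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}_C}

\title{The Horizon as a Finite Population:\\
A Short Proof of the Regret Bound for Model Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\textbf{Problem definition:}
A firm trains a challenger model on a growing stream of new data and must eventually deploy or abandon it. Digalakis, P\'erignon, Saurin, and Sentenac proved that, over a horizon $T$, every procedure that stops near time $T^{2/3}$ and then chooses reliably has regret $O(T^{2/3}\sqrt{\log T})$. Their proof takes its statistical step from the Vapnik--Chervonenkis (VC) generalization bound.
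\textbf{Methodology/results:}
We prove the same theorem without that bound. We score each model on all the samples of the horizon. On those samples the hypothesis class is finite and each training set is a random subset, so one union bound shows that the trained challenger scores well. Its score differs from its deployment gain only through the samples that arrive before the decision, and these are few enough to ignore. The proof needs no symmetrization lemma, Rademacher complexity, or bounded-differences inequality. It uses two elementary facts, each proved here in one paragraph.
\textbf{Managerial implications:}
The guarantee follows the logic of a survey: early customers are a random sample of all the customers the firm will see.
\end{abstract}

\section{Introduction}\label{sec:intro}

New data sources pose a timing problem for a firm that already runs a predictive model. A challenger that uses the new features can be trained only on records collected after those features appear. Waiting yields more records, but the records cost money and less time remains to profit from a better model.

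\citet{DPSS2025} formalize this trade-off. Their main guarantee, the meta-regret bound (their Theorem~2), assumes nothing about the shape of the learning curve and covers every procedure that satisfies one condition on timing and one on the final choice. Its proof first shows that all trained challengers have nearly optimal expected gain. That step is the hard one, and it is obtained by citing the VC generalization bound \citep[Corollary~3.19]{MRT2018}.

This paper asks: \emph{does the regret bound require a generalization theorem?} It does not. The firm earns its return on a finite list of samples, and it is enough to compare models on that list.

\subsection{Contributions and Outline}

We make two contributions. \textit{(i)} We reduce the meta-regret bound to sampling from a finite population. The reduction is a one-line identity, and its error is of the same order as the cost of delay, which the bound must include anyway. \textit{(ii)} We obtain from this a proof of the full theorem that cites no outside result. It allows every empirical risk minimizer, a new random training split at each epoch, and a data-dependent stopping time. The theorem and the sampling tools are known. What we add is the shorter route from the tools to the theorem.

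Section~\ref{sec:model} recalls the model. Section~\ref{sec:theory} states the results and compares the two proofs, and Section~\ref{sec:conclusion} concludes. The complete proof is in Section~\ref{ec:proofs} of the Electronic Companion (EC), which follows the references.

\subsection{Related Literature}\label{ssec:lit}

Three lines of work bear on our argument. The first supplies the theorem, the second the machinery we remove, and the third the method we use in its place.

\paragraph{Model switching.}
The model and the theorem are due to \citet{DPSS2025}, and we know of no proof other than theirs. We keep their upper bound on the oracle and their division of regret into learning error, delay, and decision error. We replace their treatment of the learning error. Their separate result on the oracle's stopping time under a power law is a concavity calculation, which we neither use nor revisit.

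\paragraph{Generalization bounds.}
The original proof of the VC inequality \citep{VC1971} has two stages. A symmetrization lemma replaces expectations by averages over an auxiliary ``ghost'' sample, and a permutation argument handles the resulting finite problem. \citet{Devroye1982} takes the ghost sample much larger than the training sample. \citet{MRT2018} work through Rademacher complexity, and \citet{SZ2020} give an information-theoretic treatment of the ghost sample. Our proof keeps only a version of the second stage. The deployment period already contains a large independent sample, and the value of switching is an expected gain on it.

\paragraph{Learning from a randomly ordered population.}
Union bounds for sampling without replacement are standard in transductive learning \citep{Vapnik1982,DEM2004} and in one-time learning for online allocation \citep{DH2009,AWY2014}. The closest precedent for our Lemma~\ref{lem:horizon} is Lemma~2 of \citet{AWY2014}, which counts the allocations that price vectors induce on the whole input and excludes the bad ones one at a time. We do the same for classifiers. \citet[Theorem~5]{BLLRS2011} apply Sauer's lemma to an entire sequence of contexts in a bandit problem, and \citet[Theorem~5.3]{BCCFLR2025} bound the regret of repeated empirical risk minimization (ERM) over a VC class in random order. These papers do not consider the switch-or-discard decision.

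\section{Problem and Model Formulation}\label{sec:model}

This section restates the finite-horizon model of \citet{DPSS2025} and spells out its sampling conventions.

\subsection{Describing the data and the challenger}

In each of $T$ periods, $n$ samples arrive. The $N=nT$ samples $Z_i=(X_i,Y_i)$ are independent and identically distributed. There is a fixed incumbent $f_I$, a class $\F$ of binary classifiers, and a gain function $\ell$. For $f\in\F$, define
\[
a_f(x,y)=\ell(f(x),y)-\ell(f_I(x),y),\qquad
g(f)=\E\,a_f(Z_1),\qquad
g^*=\sup_{f\in\F}g(f).
\]

Decisions are made at epochs $t\in\mathcal T_D\subseteq[T]:=\{1,\dots,T\}$. At epoch $t$, the training indices form a set $S_t\subseteq[nt]$ chosen independently of the data, with $|S_t|\ge\kappa nt$ for a constant $\kappa>0$. Training on all available samples gives $\kappa=1$, and holding out a random fraction $\rho$ gives $\kappa=1-\rho$. Under ERM, the challenger $f_t$ is any maximizer of $\sum_{i\in S_t}a_f(Z_i)$ over $f\in\F$. Its performance gap is $G(t)=g(f_t)$, which stays unchanged until the next epoch.

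An algorithm stops at an epoch $\tau$ and then switches or discards. We collect all randomness other than the data, including the sets $S_t$, in an independent seed $U$. The challenger $f_t$ and the event $\{\tau=t\}$ depend measurably on $U,Z_1,\dots,Z_{nt}$ and on nothing else.

\subsection{Measuring value and regret}

With a per-sample cost $c\ge0$ and a switching cost $c_s\ge0$, the two actions at time $t$ are worth
\begin{equation}\label{eq:values}
V_{\rm switch}(t)=-cN-c_s+n(T-t)G(t),\qquad V_{\rm discard}(t)=-cnt.
\end{equation}
Let $\Delta V(t)=V_{\rm switch}(t)-V_{\rm discard}(t)$, and let $V_{\rm ALG}$ be the value of the action taken at $\tau$. The oracle knows every gap in advance. Its value and the algorithm's regret are
\[
V_{\rm ORACLE}=\max\Bigl\{0,\ \max_t V_{\rm switch}(t)\Bigr\},\qquad
R_{\rm ALG}(T)=\E[V_{\rm ORACLE}-V_{\rm ALG}].
\]

\section{Theoretical Developments}\label{sec:theory}

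We state the theorem, then the lemmas behind it, and finally compare the proof with the original. Throughout, $r=T^{2/3}\sqrt{\log T}$.

\subsection{What does the theorem guarantee?}

\begin{theorem}[Meta-regret bound of Digalakis et al.]\label{thm:main}
Let $\F$ have VC dimension $d<\infty$, let $\ell$ be $\{-1,1\}$-valued, and let challengers be trained by ERM. Fix $w_1,\dots,w_4>0$. Suppose that, for every large $T$, an algorithm meets both of the following conditions with probability at least $1-w_1/T$:
\begin{itemize}
\item[(C1)] \textbf{Timing.} $w_2T^{2/3}\le\tau\le w_3r$.
\item[(C2)] \textbf{Choice.} It switches if $\Delta V(\tau)>w_4r$ and discards if $\Delta V(\tau)<-w_4r$.
\end{itemize}
Then $R_{\rm ALG}(T)=O(T^{2/3}\sqrt{\log T})$.
\end{theorem}

Here and below, implied constants depend only on $d,n,\kappa,c,c_s$, and $w_1,\dots,w_4$. In particular, they do not depend on the distribution of the data.

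\subsection{Why is it enough to look at the horizon?}

Define the \emph{score} of a model as its total advantage over the incumbent on all $N$ samples, past and future:
\[
\Gamma(f)=\sum_{i=1}^N a_f(Z_i).
\]
The algorithm cannot compute scores, and they appear only in the analysis. Comparing them is a finite problem, for which two classical facts suffice. The first is the Sauer--Shelah lemma \citep{VC1971,Sauer1972,Shelah1972}. The second is a weak form of the inequality of \citet{Hoeffding1963} for sampling without replacement.

\begin{lemma}[Counting and sampling]\label{lem:facts}
\leavevmode
\begin{enumerate}
\item[(a)] A set $B\subseteq\{0,1\}^N$ of VC dimension at most $d$ has at most $(N+1)^d$ elements.
\item[(b)] If the entries of $h\in[-1,1]^N$ have mean at least $\varepsilon\in(0,1]$, and $S$ is a uniformly random $k$-element subset of $[N]$, then $\mathbb P\bigl(\sum_{j\in S}h_j\le0\bigr)\le e^{-k\varepsilon^2/4}$.
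\end{enumerate}
\end{lemma}

By (b), a model that loses clearly on the population is unlikely to win on a random subset. By (a), there are few models to consider. A union bound gives the next lemma.

\begin{lemma}[Trained challengers score well]\label{lem:horizon}
Let $\F$, $\ell$, and training be as in Theorem~\ref{thm:main}. Fix $f\in\F$, $m>0$, and $\varepsilon\in(0,1]$. Except with probability at most $T(N+1)^de^{-m\varepsilon^2/4}$, every epoch $t$ with $|S_t|\ge m$ satisfies
\[
\Gamma(f_t)\ge\Gamma(f)-2N\varepsilon.
\]
\end{lemma}

The theorem follows because a score is almost a deployment gain. The samples that arrive after $\tau$ are fresh, so their contribution to $\Gamma(f_\tau)$ has conditional mean $n(T-\tau)G(\tau)$. This is exactly the revenue term in \eqref{eq:values}. The earlier samples may be badly overfitted, but they contribute at most $2n\tau$, which is $O(r)$ under (C1).

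\begin{remark}\label{rem:variants}
As in the proof of \citet{DPSS2025}, $G(t)$ is the gap of the model actually trained and is therefore random. The theorem also holds if $G(t)$ is replaced throughout by $\E G(t)$. It even holds if $\tau$ may depend on all $N$ samples, although no algorithm can see them in advance. Section~\ref{ec:variants} gives both adjustments.
\end{remark}

\subsection{What does the new proof save?}

Traced back to elementary facts, the original proof has five parts. The first four establish the corollary that it cites from \citet{MRT2018}:
\begin{enumerate}
\item McDiarmid's inequality concentrates the largest deviation between empirical and expected gain over the class.
\item A ghost sample and random signs bound the mean of that deviation by a Rademacher complexity.
\item Massart's lemma bounds the Rademacher complexity through the number of prediction patterns.
\item The Sauer--Shelah lemma counts the patterns.
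\item A union bound over time and a comparison of values give the regret.
\end{enumerate}
We keep part~4 and a shorter form of part~5. Parts 1--3 are replaced by Lemma~\ref{lem:facts}(b), which concerns a single fixed list of numbers, and by one conditional expectation. At no point do we bound the deviation between empirical and expected gain uniformly over $\F$. Inserting the permutation proof of the VC inequality into the original argument would not save as much, since that proof needs the counting and sampling steps and a symmetrization lemma as well.

\section{Conclusion}\label{sec:conclusion}

The meta-regret bound follows from a union bound over the predictions that a class can make on the samples of the horizon. No generalization theorem has to be proved first.

\paragraph{Managerial implications.}
The two sides of the timing condition have a plain meaning. The trial must be long enough to rank models roughly as the full customer population would. It must also be short enough that the customers it uses up are a negligible share of that population.

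\paragraph{Future research.}
Lemma~\ref{lem:horizon} uses only the random order of arrivals. It would be useful to know how much drift in the customer population the argument can tolerate.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\renewcommand{\theequation}{EC.\arabic{equation}}
\begin{center}\Large\bfseries Electronic Companion\end{center}

\section{Supplement for Section~\ref{sec:theory}}

Section~\ref{ec:proofs} proves Theorem~\ref{thm:main} from first principles. The arguments for Lemma~\ref{lem:facts} are classical and are included so that nothing rests on a citation.

\subsection{Proofs for Section~\ref{sec:theory}}\label{ec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:facts}]
(a) We use induction on $N$. If $N=0$ or $d=0$, then $|B|\le1$. Otherwise, let $B'$ be the set of prefixes of length $N-1$ of elements of $B$, and let $B''$ be the set of prefixes that have both extensions in $B$. Then $B'$ has VC dimension at most $d$. The set $B''$ has VC dimension at most $d-1$, because any coordinates it shatters are shattered by $B$ together with the last coordinate. Hence
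\[
|B|=|B'|+|B''|\le N^d+N^{d-1}\le(N+1)^d.
\]

(b) Put $y_j=e^{-\varepsilon h_j/2}$, and let $\bar y$ be the mean of the $y_j$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\bar y\le1-\varepsilon^2/2+\varepsilon^2/4\le e^{-\varepsilon^2/4}$. Therefore
\[
\mathbb P\Bigl(\sum_{j\in S}h_j\le0\Bigr)\le\E\prod_{j\in S}y_j\le\bar y^{\,k}\le e^{-k\varepsilon^2/4}.
\]
The first inequality is Markov's and the second is Maclaurin's. To check the second, note that as a function of two entries the expectation equals $\alpha y_iy_j+\beta(y_i+y_j)+\gamma$ with $\alpha\ge0$. If $y_i<\bar y<y_j$, replacing this pair by the positive numbers $\bar y$ and $y_i+y_j-\bar y$ keeps its sum and raises its product. After at most $N$ such steps, every entry equals $\bar y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:horizon}]
Generate the data as $Z_i=W_{\pi(i)}$, where $W=(W_1,\dots,W_N)$ is an i.i.d.\ sample, $\pi$ is a uniform permutation, and $W,\pi,U$ are independent. Condition on $W$ and $U$. Each $S_t$ is now fixed, and $\pi(S_t)$ is a uniformly random subset of $[N]$ of the same size.

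Associate with each $f'\in\F$ the vector $h\in[-1,1]^N$ given by
\[
h_j=\tfrac12\bigl(a_f(W_j)-a_{f'}(W_j)\bigr).
\]
This vector is determined by the $N$ predictions of $f'$ on $W$. By Lemma~\ref{lem:facts}(a), these vectors form a set $H$ of size at most $(N+1)^d$, and $H$ does not depend on $\pi$.

If $\Gamma(f_t)<\Gamma(f)-2N\varepsilon$, then the vector of $f_t$ has mean greater than $\varepsilon$, while ERM forces $\sum_{j\in\pi(S_t)}h_j\le0$. For a fixed $t$ with $|S_t|\ge m$ and a fixed $h\in H$ of mean greater than $\varepsilon$, the latter event has probability at most $e^{-m\varepsilon^2/4}$ by Lemma~\ref{lem:facts}(b). Summing over the at most $T(N+1)^d$ pairs $(t,h)$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All values, scores, and times are $O(T)$ in absolute value, so events of probability $O(1/T)$ contribute $O(1)$ to their expectations. In particular, (C1) gives $\E\tau=O(r)$.

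Apply Lemma~\ref{lem:horizon} with $m=\kappa nw_2T^{2/3}$ and $\varepsilon=2\sqrt{(d+2)\log(N+1)/m}$, which is at most $1$ for large $T$. The exceptional probability is $T/(N+1)^2\le1/T$, and $N\varepsilon=O(r)$. Since $|S_\tau|\ge m$ under (C1), we get $\E\Gamma(f_\tau)\ge Ng(f)-O(r)$ uniformly in $f\in\F$. Thus $\E\Gamma(f_\tau)\ge Ng^*-O(r)$.

The samples after period $t$ are independent of $U,Z_1,\dots,Z_{nt}$, which determine $f_t$ and the event $\{\tau=t\}$. Summing over $t$ gives the equality below, and $a_f\le2$ gives the first inequality:
\begin{equation}\label{eq:key}
\E\bigl[n(T-\tau)G(\tau)\bigr]
=\E\sum_{i=n\tau+1}^{N}a_{f_\tau}(Z_i)
\ge\E\Gamma(f_\tau)-2n\,\E\tau
\ge Ng^*-O(r).
\end{equation}
By \eqref{eq:values}, $\E V_{\rm switch}(\tau)\ge N(g^*-c)-c_s-O(r)$ and $\E V_{\rm discard}(\tau)\ge-O(r)$. Under (C2), the chosen action is worth at most $w_4r$ less than the other one. Hence
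\[
\E V_{\rm ALG}\ge\max\{0,\ N(g^*-c)-c_s\}-O(r).
\]
The maximum on the right is at least $V_{\rm ORACLE}$, because for every $t$,
\[
V_{\rm switch}(t)=-cnt-c_s+n(T-t)\bigl(G(t)-c\bigr)\le N\max\{0,\ g^*-c\}-c_s.
\]
Therefore $R_{\rm ALG}(T)=O(r)$.
\end{proof}

\subsection{Additional details for Remark~\ref{rem:variants}}\label{ec:variants}

Neither variant is needed for Theorem~\ref{thm:main}. In each, it suffices to recover the lower bound in \eqref{eq:key}, since the rest of the proof is unchanged.

\paragraph{Averaged gaps.}
The derivation of \eqref{eq:key} does not use (C2). It therefore applies to each deterministic epoch $t$ in the window of (C1), and gives $n(T-t)\bar G(t)\ge Ng^*-O(r)$ uniformly over that window, where $\bar G(t)=\E G(t)\le g^*$. Substitute $t=\tau$ on the event (C1) and take expectations.

\paragraph{Times that depend on future samples.}
Extend the stream to $M=NT$ samples by appending independent samples on which $\tau$ does not depend, and compute scores on all $M$. The proof of Lemma~\ref{lem:horizon} applies with $M$ in place of $N$. Making the same replacement in $\varepsilon$ gives $\E\Gamma(f_\tau)/M\ge g^*-O(r/T)$. The last $M-N$ samples are independent of $f_\tau$, and $|a_f|\le2$, so
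\[
\E G(\tau)\ge\frac{\E\Gamma(f_\tau)-4N}{M}\ge g^*-O(r/T).
\]
The bound follows from $n(T-\tau)G(\tau)\ge NG(\tau)-2n\tau$.

\end{document}
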